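# Optimal Block Sampling Algorithms for Matrix Multiplication in the Spectral Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the arithmetic cost of approximating a matrix product by sampling when the error is measured in the spectral norm. For $m\times n$ and $n\times m$ factors of stable rank at most $r$, sampling outer products leaves a multiplication of size $m\times r\varepsilon^{-2}\times m$. We instead sample blocks of side about $r$ in all three dimensions. After the input is read, this gives an explicit approximation in $\widetilde O(mr^{\omega-1+o(1)}/\varepsilon^2)$ operations, where $\omega$ is the exponent of matrix multiplication. We prove a matching lower bound for all sampling algorithms with nonnegative, sign-independent weights, whatever fast multiplication scheme they use and whatever the value of $\omega$. For $\varepsilon\le 1/r$, a two step algorithm lowers the cost to $\widetilde O(mr^{1+o(1)}/\varepsilon^2)$, which matches a lower bound valid for every algorithm.

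## 1. Introduction

Let $M\in\mathbb R^{m\times n}$ and $N\in\mathbb R^{n\times p}$, and write $M^{(i)}$ for a column and $M_{(h)}$ for a row. Randomized approximation of $MN$ goes back to Cohen and Lewis [1], who sampled products of entries of nonnegative matrices. Drineas, Kannan and Mahoney [2] draw $c$ of the outer products $M^{(i)}N_{(i)}$ and multiply the resulting matrices $C\in\mathbb R^{m\times c}$ and $D\in\mathbb R^{c\times p}$. Whole groups of outer products are drawn in [3, 4]. Niu and Li [5] draw an independent sample in each block of $MN=\sum_kM^kN_k$, and they find the probabilities and block sample sizes that minimize the variance.

In the spectral norm, the standard goal is a matrix $X$ with
$$\|MN-X\|_2\le\varepsilon\|M\|_2\|N\|_2. \tag{1.1}$$
Suppose that the stable ranks $\|M\|_F^2/\|M\|_2^2$ and $\|N\|_F^2/\|N\|_2^2$ are at most $r$. Then $c=\widetilde O(r/\varepsilon^2)$ sampled outer products suffice [6, 7], and Cohen, Nelson and Woodruff [8] obtained $c=O(r/\varepsilon^2)$. Forming a dense product $CD$ takes $O(mpc)$ operations classically, and at least $mp$ by any method.

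Braverman et al. [9] also sparsify the factors. Their cost is $\widetilde O(\varepsilon^{-6}r\,\mathrm{ns}(M)\,\mathrm{ns}(N))$, where $\mathrm{ns}$ is the numerical sparsity. This is small for nearly sparse inputs, but gives no gain when all entries have the same magnitude. One may also estimate only some entries of the product, as in [10, 11]. With $(m+p)r/\varepsilon^2$ entries and $r/\varepsilon^2$ terms for each, that route costs $(m+p)r^2/\varepsilon^4$.

These works analyze estimators of a given form. The question behind them is how few operations *any* sampling algorithm needs. We answer it for (1.1), starting from the blockwise independent sampling of [5] and applying it to all three indices. For $p=m$ and $r/\varepsilon^2\le\min\{m,n\}$, the results are as follows. The upper bounds omit the linear cost of reading the input.

| Class of algorithms | Upper bound | Lower bound |
|---|---|---|
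| Sampling algorithms (Condition 2) | $\widetilde O(mr^{\omega-1+o(1)}/\varepsilon^2)$, Theorem 4 | $\Omega(mr^{\omega-1}/\varepsilon^2)$, Theorem 9 |
| All algorithms, $\varepsilon\le1/r$ | $\widetilde O(mr^{1+o(1)}/\varepsilon^2)$, Theorem 7 | $\Omega(mr/\varepsilon^2)$, Theorem 10 |

For example, take $n\times n$ matrices and fixed $\varepsilon$. Since $\omega\le9/4$ [12], time $n^{2+o(1)}$ now suffices up to stable rank $n^{4/5}$. Outer product sampling with the rectangular bound of [13] reaches $n^{1/2}$.

Throughout, the task is to output the nonzero entries of $X$, rather than a pair of factors. Inputs are sorted lists of nonzero entries, $\mathrm{nnz}$ denotes their total length, and real arithmetic has unit cost. We take $0<\varepsilon,\delta\le1/2$, and $\widetilde O$ hides powers of $\log(mnp/(\varepsilon\delta))$. The cost of an exact $a\times b\times c$ multiplication is denoted by $\mathcal T(a,b,c)$.

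Section 2 gives the sampling algorithm and its error bound, and Section 3 gives the two step algorithm. Section 4 proves the lower bounds, with one auxiliary proof left to the appendix. Section 5 concludes.

## 2. Randomized Algorithm and Sampling Criterion

We discard every index $i$ for which both $M^{(i)}$ and $N_{(i)}$ vanish. After scaling and possibly transposing, we work under the following condition (see Remark 1).

**Condition 1.** The matrices $M,N$ are nonzero, $\|M\|_2,\|N\|_2\le1$, and $\|M\|_F^2,\|N\|_F^2\le r$, where $r$ is an integer with $1\le r\le p\le m$.

A *sampling matrix* with probabilities $q_i$ and size $c$ is
$$S=\sum_{t=1}^c\frac{e_{i_t}e_{i_t}^T}{cq_{i_t}},$$
where $i_1,\dots,i_c$ are drawn independently from $q$. Then $\mathrm ES=I$, and for every positive semidefinite $G$,
$$\mathrm E[SGS]=\Big(1-\frac1c\Big)G+\operatorname{diag}\Big(\frac{G_{ii}}{cq_i}\Big). \tag{2.1}$$

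We use independent sampling matrices $S_1,S_2,S_3$ for the row index $h$, the inner index $i$ and the column index $f$. Their probabilities are
$$\alpha_h=\frac1{2m}+\frac{\|M_{(h)}\|_2^2}{2\|M\|_F^2},\qquad
\beta_i=\frac{\|M^{(i)}\|_2^2}{2\|M\|_F^2}+\frac{\|N_{(i)}\|_2^2}{2\|N\|_F^2},\qquad
\gamma_f=\frac1{2p}+\frac{\|N^{(f)}\|_2^2}{2\|N\|_F^2}, \tag{2.2}$$
and their sizes are $c_1=2\lceil mr/p\rceil$ and $c_2=c_3=2r$. The expected counts $a_h=c_1\alpha_h$, $b_i=c_2\beta_i$ and $d_f=c_3\gamma_f$ satisfy
$$a_h\ge\frac rp+\|M_{(h)}\|_2^2,\qquad b_i\ge\|M^{(i)}\|_2^2+\|N_{(i)}\|_2^2,\qquad d_f\ge\frac rp+\|N^{(f)}\|_2^2. \tag{2.3}$$

The matrix $S_1MS_2NS_3$ is an unbiased estimate of $MN$, but an entry that is large relative to its row and column gives it heavy tails. Removing such entries is a device of Bhattacharjee et al. [14], which we use in a graded form.

The *level* of $M_{hi}$ is the least integer $j\ge0$ with $|M_{hi}|\le2^j\sqrt{a_hb_i}$. The level of $N_{if}$ is defined in the same way with $\sqrt{b_id_f}$. The subscripts $[j]$, $[\le j]$ and $[>j]$ indicate that only entries of those levels are kept. For an integer $L\ge0$, one block estimate is
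$$Z=\sum_{j=0}^LS_1M_{[j]}S_2N_{[\le L-j]}S_3. \tag{2.4}$$

**Algorithm 1** (Block sampling in three dimensions)

*Input:* $M,N,r$ satisfying Condition 1, and integers $K,L$.
*Output:* a sparse matrix $X$.

1. Compute the probabilities (2.2).
2. For $k=1,\dots,K$:
   - draw new matrices $S_1,S_2,S_3$;
   - read the selected $c_1\times c_2$ block of $M$ and $c_2\times c_3$ block of $N$;
   - compute the resulting copy $Z_k$ of (2.4) by $L+1$ fast multiplications.
3. Return $X=\frac1K\sum_kZ_k$.

Three lemmas lead to the error bound. The first puts Tropp's inequalities [15] in the form we need.

**Lemma 1.** *Let $s\ge1$.*

*(a) Let $Y_t$ be independent positive semidefinite matrices of order $n_1$, with $\|Y_t\|_2\le R$ and $\|\sum_t\mathrm EY_t\|_2\le\mu$. Then $\|\sum_tY_t\|_2\le2\mu+Rs$ with probability at least $1-n_1e^{-s}$.*

*(b) Let $Z$ be a random $n_1\times n_2$ matrix and $Y=Z-\mathrm EZ$. Suppose that $\|\mathrm EYY^T\|_2,\|\mathrm EY^TY\|_2\le v$ and $\Pr(\|Y\|_2>R)\le\pi$. With probability at least $1-K\pi-(n_1+n_2)e^{-s}$, the mean $\bar Z$ of $K$ independent copies satisfies*
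$$\|\bar Z-\mathrm EZ\|_2\le3\sqrt{vs/K}+2Rs/K.$$

**Proof.** The matrix Chernoff bound gives
$$\Pr\Big(\Big\|\sum_tY_t\Big\|_2\ge u\Big)\le n_1\exp\big(-\theta u+(e^{\theta R}-1)\mu/R\big)$$
for every $\theta>0$. Taking $\theta=1/R$ proves (a).

For (b), we may assume $K\pi\le1$. Let $Y'=Y\mathbf 1\{\|Y\|_2\le R\}$. The Cauchy–Schwarz inequality gives $\|\mathrm EY'\|_2\le\sqrt{v\pi}\le\sqrt{v/K}$. The matrix $Y'-\mathrm EY'$ has norm at most $2R$, and both its second moments have norm at most $v$. By the matrix Bernstein inequality, the mean of $K$ copies of it has norm at most $\sqrt{2vs/K}+4Rs/(3K)$, except with probability $(n_1+n_2)e^{-s}$. Finally, some copy has $Y'\ne Y$ with probability at most $K\pi$. ∎

**Lemma 2.** *For $j\ge0$ we have $\|M_{[>j]}\|_2\le2^{-j}$, $\|M_{[j]}\|_2\le2^{1-j}$ and $\|M_{[\le j]}\|_2\le2$, and likewise for $N$. Moreover,*
$$\|MN-\mathrm EZ\|_2\le(2L+3)2^{-L}.$$

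**Proof.** Let $A$ keep any set of entries of $M$ of level greater than $j$. These entries satisfy $|M_{hi}|\le2^{-j}M_{hi}^2/\sqrt{a_hb_i}$. For unit vectors $x,y$, the Cauchy–Schwarz inequality and (2.3) give
$$|x^TAy|\le2^{-j}\Big(\sum_{h,i}\frac{M_{hi}^2x_h^2}{a_h}\Big)^{1/2}\Big(\sum_{h,i}\frac{M_{hi}^2y_i^2}{b_i}\Big)^{1/2}\le2^{-j}.$$
This proves the first bound, and the second for $j\ge1$. The remaining bounds follow from $M_{[\le j]}=M-M_{[>j]}$. The same argument applies to $N$. The last assertion follows from
$$MN-\mathrm EZ=\sum_{j=0}^LM_{[j]}N_{[>L-j]}+M_{[>L]}N.\qquad∎$$

**Lemma 3.** *For every $s\ge1$, the estimate (2.4) satisfies the assumptions of Lemma 1(b) with*
$$v=50(L+1)^2\frac pr,\qquad R=71(L+1)2^Ls^3\frac pr,\qquad \pi=8(L+1)me^{-s}.$$

**Proof.** Fix $j$, and write $A=M_{[j]}$, $B=N_{[\le L-j]}$ and $Z^{[j]}=S_1AS_2BS_3$. By (2.1), (2.3) and Lemma 2,
$$\mathrm ES_3^2\preceq\frac{2p}rI,\qquad \mathrm E[S_2BB^TS_2]\preceq5I,\qquad \mathrm E[S_1AA^TS_1]\preceq5I.$$
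Taking these expectations in turn gives $\mathrm E[Z^{[j]}(Z^{[j]})^T]\preceq(50p/r)I$. The reverse order gives the same bound for $\mathrm E[(Z^{[j]})^TZ^{[j]}]$. Now $ZZ^T\preceq(L+1)\sum_jZ^{[j]}(Z^{[j]})^T$, and similarly for $Z^TZ$. Since centering decreases both second moments, the value of $v$ follows.

For the norm we use Lemma 1(a). Each of the following five bounds fails with probability at most $me^{-s}$.

- Both $\|S_1\|_2$ and $\|S_3\|_2$ are at most $2+sp/r\le3sp/r$.
- The matrix $Y=AS_2^{1/2}$ satisfies $\|YY^T\|_2\le8+s$. Indeed, $YY^T$ has mean $AA^T$ and summands of norm at most $1$.
- For all $h$, $\|Y_{(h)}\|_2^2/a_h=\sum_tA_{hi_t}^2/(a_hb_{i_t})\le2+4^js$. This sum has mean at most $1$ and terms at most $4^j$.
- Given any $S_2$ satisfying the last two bounds,
$$\|Y^TS_1Y\|_2\le2(8+s)+(2+4^js)s\le21\cdot4^js^2.$$
Here the lemma is applied on the row space of $Y$, whose dimension is at most $m$.

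Thus $\|S_1^{1/2}AS_2^{1/2}\|_2\le\sqrt{21}\,2^js$. Three more applications give $\|S_2^{1/2}BS_3^{1/2}\|_2\le\sqrt{21}\,2^{L-j}s$. Hence $\|Z^{[j]}\|_2\le63\cdot2^Ls^3p/r$ for all $j$, except with probability $(6(L+1)+2)me^{-s}$. Lemma 2 gives $\|\mathrm EZ\|_2\le8$, which completes the proof. ∎

**Theorem 4.** *Assume Condition 1, and put $\ell=\log(m/(\varepsilon\delta))$. Let $L\ge0$ be the least integer with $(2L+3)2^{-L}\le\varepsilon/2$. Let $K=\lceil C_0\ell^6p/(r\varepsilon^2)\rceil$, where $C_0$ is a large absolute constant. Then Algorithm 1 satisfies $\|MN-X\|_2\le\varepsilon$ with probability at least $1-\delta$. Its output has $\widetilde O(mr/\varepsilon^2)$ nonzero entries, and its cost is*
$$O(\mathrm{nnz})+\widetilde O\Big(\frac p{r\varepsilon^2}\,\mathcal T(\lceil mr/p\rceil,r,r)\Big). \tag{2.5}$$
*For every fixed $\tau>\omega$, this is $O(\mathrm{nnz})+\widetilde O(mr^{\tau-1}/\varepsilon^2)$.*

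**Proof.** By Lemma 2, the bias is at most $\varepsilon/2$. Minimality of $L$ gives $L=O(\ell)$ and $2^L=O(\ell/\varepsilon)$. Take
$$s=\log(10(L+1)Km/\delta)=O(\ell+\log C_0).$$
By Lemmas 1(b) and 3, with probability at least $1-\delta$,
$$\|X-\mathrm EZ\|_2\le O(\varepsilon)\Big(\sqrt{\frac s{C_0\ell^4}}+\frac{s^4}{C_0\ell^4}\Big).$$
This is at most $\varepsilon/2$ when $C_0$ is large.

The probabilities and their cumulative sums cost $O(\mathrm{nnz}+m)$. Each later draw, entry lookup or output update costs $\widetilde O(1)$. There are $K(L+1)$ products of size $c_1\times c_2\times c_3$, and at most $Kc_1c_3$ output entries. This proves (2.5) and the sparsity bound. Cutting each product into $O(m/p)$ square products of order $r$ gives the last assertion. ∎

**Remark 1.** Suppose the stable ranks are $r_1\le r_2$. Scale both matrices to squared Frobenius norm $r_1$, and apply Theorem 4 with $r=\lceil r_1\rceil$ and accuracy $\varepsilon\sqrt{r_1/r_2}$. This achieves (1.1) at cost
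$$O(\mathrm{nnz})+\widetilde O\big((m+p)\,r_2r_1^{\tau-2}/\varepsilon^2\big).$$
Constant-factor estimates of the spectral norms suffice, and the power method supplies them in $\widetilde O(\mathrm{nnz})$ time.

**Remark 2.** Scaling both matrices to unit Frobenius norm allows $r=1$. Spectral error $\varepsilon\|M\|_F\|N\|_F$ therefore costs $O(\mathrm{nnz})+\widetilde O((m+p)/\varepsilon^2)$, without fast multiplication. Individual entries of $X$ need not be accurate. The saving arises because independent blocks spread the error over many singular directions.

## 3. Modification with Pilot Samples

Algorithm 1 spends about $r^{\omega-2}$ operations on each entry it reads or writes. Thin rectangular products have a smaller overhead, and pilot samples allow us to use them. The method combines deflation before sampling, as in [16], with the multilevel Monte Carlo principle [17].

In this section, $s\ge1$ is a parameter and
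$$\rho=\lceil r/\varepsilon\rceil,\qquad J=\lceil\log_2(4/\varepsilon)\rceil,\qquad \eta=\frac{\varepsilon}{4J}.$$
We assume Condition 1 and $\rho\le m$. All sampling matrices use the probabilities $\beta_i$ and are independent.

### 3.1. Reduction to Terms of Low Rank

Put $P_0=0$ and $Q_0=0$. For $1\le j\le J$, draw a pilot sampling matrix $S$ of size $k_j=\lceil400s2^jr\rceil$, and define
$$P_j=MSM^T(MSM^T+2^{-j}I)^{-1},\qquad Q_j=N^TSN(N^TSN+2^{-j}I)^{-1}. \tag{3.1}$$
Let $\Phi_j(Y)=(I-P_j)Y(I-Q_j)$. For $0\le j<J$, draw a new sampling matrix $\widetilde S_j$ of size $\tilde c_j=\lceil400s2^{-j}r/\eta^2\rceil$, and set
$$F_j=(\Phi_j-\Phi_{j+1})(M\widetilde S_jN). \tag{3.2}$$
The identity
$$(\Phi_j-\Phi_{j+1})(Y)=(P_{j+1}-P_j)Y(I-Q_j)+(I-P_{j+1})Y(Q_{j+1}-Q_j) \tag{3.3}$$
gives a factorization of $F_j$ with inner dimension at most $4k_{j+1}$. Thus the terms of higher rank are estimated from smaller samples.

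**Lemma 5.** *With probability at least $1-8Jme^{-s}$,*
$$\Big\|MN-\sum_{j<J}F_j\Big\|_2\le\frac{3\varepsilon}4\qquad\text{and}\qquad\|F_j\|_2\le2^{2-j}\quad(0\le j<J).$$

**Proof.** Consider the $j$th pilot. Put $G=MSM^T$ and $\Gamma=(MM^T+2^{-j}I)^{-1/2}$. By (2.3), $\Gamma G\Gamma$ is a mean of $k_j$ independent positive semidefinite matrices. Each has norm at most $2^{j+1}r$ and expectation at most $I$. Lemma 1(b), with $v=R=2^{j+1}r$, gives $\|\Gamma(G-MM^T)\Gamma\|_2\le1/2$. Hence $MM^T\preceq2(G+2^{-j}I)$.

Since $I-P_j=2^{-j}(G+2^{-j}I)^{-1}$, this yields the first of the bounds
$$\|(I-P_j)M\|_2^2\le2^{1-j},\qquad\|N(I-Q_j)\|_2^2\le2^{1-j}. \tag{3.4}$$
The second follows by symmetry, and both are immediate for $j=0$.

Now fix the pilots and let $l\in\{j,j+1\}$. The matrix $\Phi_l(M\widetilde S_jN)$ is a mean of $\tilde c_j$ copies of $\Phi_l(M^{(i)}N_{(i)})/\beta_i$. The matrices $I-P_l$ and $I-Q_l$ are contractions. By (2.3) and (3.4), each copy therefore has norm at most $r$, and both its second moments have norm at most $2r\cdot2^{1-j}$. Since $2^j\eta\le1$, Lemma 1(b) gives
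$$\|\Phi_l(M\widetilde S_jN)-\Phi_l(MN)\|_2\le0.3\eta+0.01\cdot2^j\eta^2\le\eta/2.$$

So $F_j$ is within $\eta$ of $(\Phi_j-\Phi_{j+1})(MN)$, and $\|F_j\|_2\le2^{1-j}+2^{-j}+\eta\le2^{2-j}$. The differences telescope to $MN-\Phi_J(MN)$, where $\|\Phi_J(MN)\|_2\le2^{1-J}\le\varepsilon/2$. The total error is at most $\varepsilon/2+J\eta=3\varepsilon/4$. We used $4J$ events, each failing with probability at most $2me^{-s}$. ∎

### 3.2. Stratified Blocks and the Two Step Algorithm

It remains to approximate a factored matrix $F=AB$, with inner dimension $k$ and $\|F\|_2\le\nu$, by an explicit one.

Let $l_h$ be the diagonal entries of the orthogonal projector onto the range of $A$. Replace row $h$ of $F$ by $n_h=\lfloor ml_h/k\rfloor+1$ copies, each scaled by $n_h^{-1/2}$. Treat the columns by the same rule, using the range of $B^T$. The result is $F'=O_1FO_2^T$, where $O_1,O_2$ have orthonormal columns and one nonzero entry per row.

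The matrix $F'$ has at most $2m$ rows and columns. It can be written as $F'=U\Sigma V^T$, where $\|\Sigma\|_2\le\nu$ and $U,V$ have orthonormal columns and squared row norms at most $k/m$.

Give every row and column of $F'$ an independent uniform color from $q=\lceil m/\rho\rceil$ colors. A *layer* is the matrix
$$Y_{hf}=qF'_{hf}\,\mathbf 1\{h\text{ and }f\text{ have the same color}\}.$$
It consists of $q$ blocks, and every row and column belongs to exactly one of them.

**Lemma 6.** *Put $v=2\nu^2k/\rho$, $R=\nu(3+2ks/\rho)$ and $K'=\lceil400s(v/\eta^2+R/\eta)\rceil$. Let $\bar Y$ be the mean of $K'$ independent layers. With probability at least $1-8K'm^2e^{-s}$, all blocks have sides at most $4\rho+s$ and*
$$\|F-O_1^T\bar YO_2\|_2\le\eta.$$

**Proof.** We have $\mathrm EY=F'$. Distinct entries in a row or column of $Y$ are independent, so
$$\mathrm E[(Y-F')(Y-F')^T]=(q-1)\operatorname{diag}(F'F'^T)\preceq\frac{q\nu^2k}mI\preceq vI.$$
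The other second moment is bounded in the same way.

Let $\Pi$ be the coordinate projector onto one color class of rows. Then $qU^T\Pi U$ has mean $I$ and independent summands of norm at most $2k/\rho$. Lemma 1(a) bounds its norm by $2+2ks/\rho$, and the same holds for $V$. The norm of $Y$ is the largest norm of its blocks. Hence $\|Y-F'\|_2\le R$, except with probability $2m^2e^{-s}$.

Lemma 1(b) now gives $\|\bar Y-F'\|_2\le\eta$, and $F=O_1^TF'O_2$. Each color class has expected size at most $2\rho$, so Lemma 1(a) also gives the bound on the sides. ∎

**Algorithm 2** (Two step block sampling)

*Input:* $M,N,r$ satisfying Condition 1, and $\varepsilon,s$.
*Output:* a sparse matrix $X$.

- **Step 1.** Compute $P_j,Q_j$ from (3.1), and then $F_j$ from (3.2) and (3.3), all in factored form.
- **Step 2.** For each $j<J$, compute the estimate $X_j$ of $F_j$ given by Lemma 6 with $\nu=2^{2-j}$. Return $X=\sum_jX_j$.

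Let $\omega(\kappa)$ be the exponent of $t\times t^\kappa\times t$ multiplication. It is unchanged when the three dimensions are permuted [18].

**Theorem 7.** *Fix $0<\kappa\le1$ and $\xi$ with $(\omega(\kappa)-2)/\kappa<\xi\le1$. Assume Condition 1, $\varepsilon\le r^{1-1/\kappa}$ and $r/\varepsilon\le m$. Let $s$ be a large constant multiple of $\log(m/(\varepsilon\delta))$. With probability at least $1-\delta$, Algorithm 2 returns $X$ with $\|MN-X\|_2\le\varepsilon$ at cost*
$$O(\mathrm{nnz})+\widetilde O(mr^{1+\xi}/\varepsilon^2).$$

**Proof.** By Lemmas 5 and 6, the error is at most $3\varepsilon/4+J\eta=\varepsilon$. The failure probability is at most $e^{-s}$ times a fixed polynomial in $m$, $s$ and $1/\varepsilon$. It is therefore at most $\delta$.

For the cost, put $t=\lceil r^{1/\kappa}\rceil\le\rho$. A product with dimensions $t,r,t$, in any order, costs $O(t^{2+\kappa\xi})=O(t^2r^\xi)$. By blocking, a product with dimensions $x,y\ge\rho/4$ and $z\ge r$, in any order, costs
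$$O(xyz\,r^{\xi-1}). \tag{3.5}$$
Also $\omega\le\omega(\kappa)+1-\kappa<3-\kappa(1-\xi)$ and $\rho^\kappa\ge r$. Hence the cost
$$\widetilde O(m\rho^2r^{\xi-1}) \tag{3.6}$$
covers inverting a matrix of order $\widetilde O(\rho)$, and finding a maximal independent set of columns of an $m\times\widetilde O(\rho)$ matrix [19]. We show that each $j$ costs no more than (3.6). Put $r_j=2^jr$, so that $r\le r_j\le4\rho$ for $j<J$.

In Step 1, store $P_j=C(C^TC+2^{-j}I)^{-1}C^T$, where $C$ contains the $k_j$ rescaled pilot columns, and store $Q_j$ likewise. Evaluate each term of (3.3) starting from its thin factor. Up to order and logarithmic factors, every product then has dimensions at most $m$, $\rho^2/r_j$ and $r_j$. By (3.5), it costs at most (3.6).

In Step 2, let $A'$ consist of a maximal independent set of columns of $A$. The numbers $l_h$ form the diagonal of $A'(A'^TA')^{-1}A'^T$, and so can be computed within (3.6). The same holds for $B^T$.

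Since $k=\widetilde O(r_j)$, we have $v=\widetilde O(2^{-j}\varepsilon)$ and $R=\widetilde O(2^{-j})$. Thus $K'=\widetilde O(2^{-j}/\varepsilon)$. A layer requires $O(m/\rho)$ products with dimensions $\widetilde O(\rho),\widetilde O(r_j),\widetilde O(\rho)$. By (3.5), all layers together cost
$$\widetilde O\Big(\frac{2^{-j}}\varepsilon\cdot m\rho r_j\,r^{\xi-1}\Big)=\widetilde O(m\rho^2r^{\xi-1}).$$
Summing over the $J$ values of $j$ proves the theorem. ∎

**Remark 3.** Uznański [13] proves $\omega(1/2)=2$. Hence every fixed $\xi\in(0,1]$ is admissible when $\varepsilon\le1/r$. The earlier bound $\omega(0.32)=2$ of [20] gives the same conclusion for $\varepsilon\le r^{-17/8}$.

**Remark 4.** If factors are preferred to an explicit matrix, Step 1 alone gives a factorization with inner dimension $\widetilde O(r/\varepsilon)$. Outer product sampling gives $\widetilde O(r/\varepsilon^2)$.

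## 4. Optimality of the Algorithms

We first specify the class of sampling algorithms.

**Condition 2.** The algorithm draws random weights $w_{hif}\ge0$, whose joint distribution does not change when rows of $N$ are multiplied by $\pm1$. It returns
$$X_{hf}=\sum_iw_{hif}M_{hi}N_{if}. \tag{4.1}$$
Once $w$ is drawn, (4.1) is evaluated by an arithmetic circuit that is valid for indeterminate entries of $M$ and $N$.

The weights may be dependent, and the estimate may be biased. They may use the magnitudes of all entries, as well as the singular values and leverage scores of each factor. Choosing the weights and the circuit is free of charge, and the circuit may use any fast multiplication scheme.

The class contains Algorithm 1, the norm-based methods of [2, 4, 6, 7], entrywise sampling [9], and the algorithm of [5] with its norm-based block sizes. Rules that inspect the products $M^kN_k$ are not covered.

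The map (4.1) corresponds to the tensor
$$T_w=\sum_{h,i,f}w_{hif}\,x_{hi}y_{if}z_{hf}.$$
A circuit for it needs at least $\frac12\operatorname{rank}(T_w)$ multiplications or divisions [18, Chapter 14], where rank is taken over $\mathbb C$. Let $\langle a,b,c\rangle$ denote this tensor with index ranges $a,b,c$ and all weights equal to $1$.

A *character* is a nonnegative function $\lambda$ on tensors that equals $1$ on $xyz$, is additive on direct sums, is multiplicative on tensor products, and does not increase under linear substitutions in each of the three groups of variables. We use the following results of Strassen [21, 22].

- Characters do not increase under degeneration.
- The asymptotic rank $\widetilde{\mathrm R}(T)=\lim_t\operatorname{rank}(T^{\otimes t})^{1/t}$ equals $\max_\lambda\lambda(T)$ and is at most $\operatorname{rank}(T)$. Also $\widetilde{\mathrm R}(\langle r,r,r\rangle)=r^\omega$.
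- Each character satisfies $\lambda(\langle a,b,c\rangle)=a^{\theta_1}b^{\theta_2}c^{\theta_3}$, with $0\le\theta_k\le1$ and $\theta_1+\theta_2+\theta_3\ge2$.

Schönhage [23] related partial matrix products to $\omega$. Following the separation construction of [12], B. Li [24] extended this to arbitrary weighted supports, in terms of the number of their terms. We need an auxiliary estimate of the same kind that also counts the variables involved.

**Lemma 8.** *Let $(h,i,f)$ have any distribution on the support of $w$, and let $H$ denote Shannon entropy. Every character satisfies*
$$\log\lambda(T_w)\ge(\theta_1+\theta_2+\theta_3-2)H(h,i,f)+(1-\theta_1)H(i,f)+(1-\theta_2)H(h,f)+(1-\theta_3)H(h,i).$$

The proof is in Appendix A. We now show that accuracy in the spectral norm forces all four entropies to be large.

**Theorem 9.** *Let $r$ be a power of $2$ dividing $m,n,p$, with $p\le m$ and $r/\varepsilon^2\le\min\{n,p\}$. Suppose an algorithm satisfies Condition 2 and achieves $\|MN-X\|_2\le\varepsilon$ with probability at least $0.99$ on every input satisfying Condition 1. Then on some such input, with probability at least $0.8$,*
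$$\operatorname{rank}(T_w)\ge\frac p{36r\varepsilon^2}\,\widetilde{\mathrm R}\big(\langle\lfloor mr/p\rfloor,r,r\rangle\big). \tag{4.2}$$
*For $p=m$, its circuit then has at least $mr^{\omega-1}/(72\varepsilon^2)$ multiplications or divisions.*

**Proof.** *The inputs.* By stacking Hadamard matrices, choose $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{p\times r}$ with orthonormal columns, whose entries are $\pm m^{-1/2}$ and $\pm p^{-1/2}$ respectively. Split the inner indices into $r$ equal groups, and let $g(i)$ be the group of $i$. For $\sigma\in\{\pm1\}^n$, put
$$M^{(i)}=\sqrt{r/n}\;U^{(g(i))},\qquad N_{(i)}=\sigma_i\sqrt{r/n}\;(V^{(g(i))})^T.$$
These inputs satisfy Condition 1, and $w$ has the same distribution for all of them. For fixed $w$, the output
$$X_{hf}=\frac rn\sum_iw_{hif}\,\sigma_iU_{h,g(i)}V_{f,g(i)}$$
and the error $\Delta=X-MN$ are linear in $\sigma$.

We use two laws for $\sigma$. Under the first, all signs are independent and uniform. Under the second, $\sigma_i=\bar\sigma_{g(i)}$ with independent uniform signs $\bar\sigma_g$. Write $\mathrm E_1$ and $\mathrm E_2$ for the expectations. By Markov's inequality, with probability at least $0.8$ the weights satisfy
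$$\Pr_\sigma(\|\Delta\|_2>\varepsilon)\le0.1\quad\text{under both laws}. \tag{4.3}$$
Fix such weights.

*The total weight.* Under the second law, write $\Delta=\sum_g\bar\sigma_g\Delta_g$. More than half of the sign vectors give $\|\Delta\|_2\le\varepsilon$. For each $g$, two of these therefore differ only in coordinate $g$, so $\|\Delta_g\|_2\le\varepsilon$. Moreover,
$$(U^{(g)})^T\Delta_gV^{(g)}=\frac r{mnp}\sum_{h,f}\sum_{i:\,g(i)=g}w_{hif}-1.$$
Summing over $g$ shows that $W=\sum_{h,i,f}w_{hif}\ge mnp/2$. Let $\psi=w/W$. We use the same letter for the marginals of this probability distribution.

*Second moments.* A sum $Y$ of fixed Euclidean vectors with independent uniform signs satisfies $\mathrm E\|Y\|^4\le3(\mathrm E\|Y\|^2)^2$. By the Paley–Zygmund inequality, $\|Y\|^2\ge\frac14\mathrm E\|Y\|^2$ with probability at least $3/16$. Consequently, $\Pr(\|Y\|>t)\le0.1$ implies $\mathrm E\|Y\|^2\le4t^2$. Together with (4.3), this gives
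$$\mathrm E_2\|\Delta\|_F^2\le4\varepsilon^2p,\qquad \mathrm E_1\|U^T\Delta\|_F^2\le4\varepsilon^2r,\qquad \mathrm E_1\|\Delta V\|_F^2\le4\varepsilon^2r.$$
Also $\mathrm E_2\|MN\|_F^2=r\le\varepsilon^2p$ and $\mathrm E_1\|MN\|_F^2=r^2/n\le\varepsilon^2r$. Minkowski's inequality yields
$$\mathrm E_2\|X\|_F^2\le9\varepsilon^2p,\qquad \mathrm E_1\|U^TX\|_F^2\le9\varepsilon^2r,\qquad \mathrm E_1\|XV\|_F^2\le9\varepsilon^2r. \tag{4.4}$$

On the other hand, orthogonality of the signs gives
$$\mathrm E_2\|X\|_F^2=\frac{r^2W^2}{n^2mp}\sum_{h,g,f}\psi(h,g,f)^2\ge\frac{r^2mp}4\sum_{h,g,f}\psi(h,g,f)^2.$$
The coefficient of $\sigma_i$ in entry $(g(i),f)$ of $U^TX$ is $\pm rW\psi(i,f)/(nm\sqrt p)$. Keeping only these coefficients, and arguing in the same way for $XV$, we get
$$\mathrm E_1\|U^TX\|_F^2\ge\frac{r^2p}4\sum_{i,f}\psi(i,f)^2,\qquad \mathrm E_1\|XV\|_F^2\ge\frac{r^2m}4\sum_{h,i}\psi(h,i)^2.$$

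*Entropies.* The entropy of a distribution $q$ is at least $-\log\sum_xq_x^2$. Put $K_0=p/(36r\varepsilon^2)$ and $a=mr/p$. Comparison with (4.4) gives
$$H(h,g(i),f)\ge\log(K_0ar^2),\qquad H(i,f)\ge\log(K_0r^2),\qquad H(h,i)\ge\log(K_0ar).$$
Since $g(i)$ takes $r$ values, the first bound implies both
$$H(h,i,f)\ge\log(K_0ar^2)\qquad\text{and}\qquad H(h,f)\ge\log(K_0ar).$$
The four coefficients in Lemma 8 are nonnegative and sum to $1$. Substitution gives
$$\lambda(T_w)\ge K_0a^{\theta_1}r^{\theta_2+\theta_3}\ge K_0\lambda(\langle\lfloor a\rfloor,r,r\rangle).$$
Maximizing over $\lambda$ proves (4.2). ∎

**Remark 5.** The bounds (2.5) and (4.2) involve the same number of blocks and the same block shape. They agree up to logarithms and a factor $r^{o(1)}$ when $m=p$, and more generally when $m/p$ is a fixed power of $r$. The probabilities and block sizes of Section 2 are optimal in this sense.

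A count of output entries gives a lower bound with no assumption on the algorithm. Related sparsity bounds appear in [9].

**Theorem 10.** *Let $m,n,p,r,\varepsilon$ be as in Theorem 9. There is an input satisfying Condition 1, with $\mathrm{nnz}\le2mr$, for which every $X$ with $\|MN-X\|_2\le\varepsilon$ has at least $mr/(16\varepsilon^2)$ nonzero entries.*

**Proof.** Take the Kronecker product of a Hadamard matrix of order $r$ with the $(m/r)\times(p/r)$ matrix of ones, and multiply it by $\sqrt{r/(mp)}$. The resulting matrix $A$ has $r$ nonzero singular values, all equal to $1$. Its singular vectors, padded with zeros, give an admissible input with $MN=A$.

Suppose that $X$ has $z$ nonzero entries and $\|A-X\|_2\le\varepsilon$. Then $\|X\|_F\le\sqrt r+\varepsilon\sqrt p\le2\varepsilon\sqrt p$. Hence
$$\frac r2\le(1-\varepsilon)r\le\operatorname{tr}(A^TX)\le\sqrt{\frac{rz}{mp}}\,\|X\|_F\le2\varepsilon\sqrt{\frac{rz}m}.$$
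Solving for $z$ proves the theorem. ∎

## 5. Concluding Remarks

For $p=m$ and $r/\varepsilon^2\le\min\{m,n\}$, the cost of matrix multiplication by sampling is $mr^{\omega-1}/\varepsilon^2$, apart from reading the input, logarithms and a factor $r^{o(1)}$. It is attained by independent blocks whose side is of the order of the stable rank. When also $\varepsilon\le1/r$, the two step algorithm meets the output bound $mr/\varepsilon^2$ up to the same factors, so it is optimal among all algorithms. If $\omega>2$, pilot samples therefore give a polynomial advantage over the whole class of Condition 2.

For fixed $\varepsilon$, a gap of $r^{\omega-2}$ remains for unrestricted algorithms. All bounds here concern exact arithmetic, and no claim is made about practical crossover sizes.

## Appendix A. Proof of Lemma 8

*Separation.* Suppose that $T=\sum_{k=1}^bT_k(x_k,y_k,z)$, where the summands have disjoint $x$ variables and disjoint $y$ variables. Then
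$$\lambda(T)\ge\tfrac15\,b^{\theta_2-1}\sum_k\lambda(T_k). \tag{A.1}$$
This follows from Proposition 3.1 of [12], whose construction we recall. Let $\zeta$ be a primitive $5b$th root of unity and $\chi$ a parameter. In the $t$th of $5b$ disjoint copies of $T$, substitute
$$z\mapsto\sum_g\zeta^{2tg}\chi^{g^2}z_g,\qquad x_k\mapsto\sum_u\zeta^{t(u-k)}\chi^{ku-k^2}x_{k,u},\qquad y_k\mapsto\frac1{5b}\sum_v\zeta^{-t(v+k)}\chi^{-kv}y_{k,v},$$
where $1\le g,u,v\le b$.

Summation over $t$ keeps exactly the terms with $u-v+2(g-k)=0$, and these carry the factor $\chi^{(g-k)^2}$. As $\chi\to0$, the result tends to $\bigoplus_k(T_k\otimes\langle1,b,1\rangle)$. Applying $\lambda$ to this degeneration gives (A.1). If the shared variables are the $y$ or the $x$ variables, the same inequality holds with $\theta_1$ or $\theta_3$, respectively.

*Bounded multiplicities.* Let $T_w$ have support $\Omega$. Suppose that each $x$, $y$ or $z$ variable occurs in at most $D_x$, $D_y$ or $D_z$ terms, respectively. We claim that
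$$\lambda(T_w)\ge(5e)^{-3}\,|\Omega|\,D_y^{\theta_1-1}D_z^{\theta_2-1}D_x^{\theta_3-1}. \tag{A.2}$$

Color the indices $i$ independently and uniformly with $D_z$ colors. The color classes split $T_w$ as required in (A.1). Within each class, set to zero every $z$ variable that occurs more than once. A given term survives with probability at least $(1-1/D_z)^{D_z-1}\ge1/e$. For some coloring, we therefore obtain tensors $T_k'$ with at least $|\Omega|/e$ terms in total and
$$\lambda(T_w)\ge\tfrac15D_z^{\theta_2-1}\sum_k\lambda(T_k').$$
In each $T_k'$, every $z$ variable occurs at most once, and the other multiplicities have not increased.

Repeat this in each $T_k'$, coloring $h$ with $D_y$ colors. Then repeat it once more, coloring $f$ with $D_x$ colors. At least $|\Omega|/e^3$ terms remain. In each final tensor every variable occurs at most once, so its character value is its number of terms. This proves (A.2).

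*Tensor powers.* By continuity, we may assume that the given distribution $\psi$ is rational. Let $t$ be a multiple of its denominators. The tensor $T_w^{\otimes t}$ has the same form as $T_w$, with sequences as indices. Keep only those variables whose sequence of index pairs has the corresponding marginal of $\psi$ as its empirical distribution. The numbers of variables kept are
$$n_x=e^{tH(h,i)+o(t)},\qquad n_y=e^{tH(i,f)+o(t)},\qquad n_z=e^{tH(h,f)+o(t)}.$$

The remaining support $\Omega_t$ contains every sequence of triples with empirical distribution $\psi$. Thus $|\Omega_t|\ge e^{tH(h,i,f)+o(t)}$.

Permutations of the $t$ positions preserve $\Omega_t$ and act transitively on the kept variables of each kind. The multiplicities are therefore exactly $|\Omega_t|/n_x$, $|\Omega_t|/n_y$ and $|\Omega_t|/n_z$. By (A.2),
$$\lambda(T_w)^t\ge(5e)^{-3}\,|\Omega_t|^{\theta_1+\theta_2+\theta_3-2}\,n_y^{1-\theta_1}n_z^{1-\theta_2}n_x^{1-\theta_3}.$$
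The exponent of $|\Omega_t|$ is nonnegative. Take logarithms, divide by $t$, and let $t\to\infty$. ∎

## References

[1] E. Cohen, D. D. Lewis, Approximating matrix multiplication for pattern recognition tasks, J. Algorithms 30 (1999).

[2] P. Drineas, R. Kannan, M. W. Mahoney, Fast Monte Carlo algorithms for matrices I: Approximating matrix multiplication, SIAM J. Comput. 36 (2006).

[3] Y. Wu, A note on random sampling for matrix multiplication, arXiv preprint, 2018.

[4] N. Charalambides, M. Pilanci, A. O. Hero, Approximate weighted CR coded matrix multiplication, ICASSP 2021.

[5] C. Niu, H. Li, Optimal sampling algorithms for block matrix multiplication, arXiv:2105.04940.

[6] A. Magen, A. Zouzias, Low rank matrix-valued Chernoff bounds and approximate matrix multiplication, SODA 2011.

[7] D. Hsu, Weighted sampling of outer products, arXiv:1410.4429.

[8] M. B. Cohen, J. Nelson, D. P. Woodruff, Optimal approximate matrix product in terms of stable rank, ICALP 2016.

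[9] V. Braverman, R. Krauthgamer, A. Krishnan, S. Sapir, Near-optimal entrywise sampling of numerically sparse matrices, COLT 2021.

[10] S. Bhojanapalli, P. Jain, S. Sanghavi, Tighter low-rank approximation via sampling the leveraged element, SODA 2015.

[11] S. Wu, S. Bhojanapalli, S. Sanghavi, A. G. Dimakis, Single pass PCA of matrix products, NIPS 2016.

[12] OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, github.com/openai/math, 2026.

[13] P. Uznański, Rectangular matrix multiplication from polynomial products, arXiv:2610.10494.

[14] R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, A. Ray, Sublinear time eigenvalue approximation via random sampling, ICALP 2023.

[15] J. A. Tropp, User-friendly tail bounds for sums of random matrices, Found. Comput. Math. 12 (2012).

[16] R. A. Meyer, C. Musco, C. Musco, D. P. Woodruff, Hutch++: Optimal stochastic trace estimation, SOSA 2021.

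[17] M. B. Giles, Multilevel Monte Carlo methods, Acta Numerica 24 (2015).

[18] P. Bürgisser, M. Clausen, M. A. Shokrollahi, Algebraic Complexity Theory, Springer, 1997.

[19] O. H. Ibarra, S. Moran, R. Hui, A generalization of the fast LUP matrix decomposition algorithm and applications, J. Algorithms 3 (1982).

[20] V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou, New bounds for matrix multiplication: from alpha to omega, SODA 2024.

[21] V. Strassen, Relative bilinear complexity and matrix multiplication, J. Reine Angew. Math. 375/376 (1987).

[22] V. Strassen, The asymptotic spectrum of tensors, J. Reine Angew. Math. 384 (1988).

[23] A. Schönhage, Partial and total matrix multiplication, SIAM J. Comput. 10 (1981).

[24] B. Li, Semidirect sums of tensors and the matrix multiplication exponent, arXiv:2611.04175.
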